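\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\WP}{\mathrm{W[P]}}
\newcommand{\Gen}{\mathit{Gen}}
\newcommand{\chain}[1]{\langle #1\rangle}

\title{Normal Forms with Few Disjoint Even Cycles,\\ and the W[P]-Completeness of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite propositional normal programs whose dependency graph has at most $k$ pairwise disjoint even cycles, where cycles without negation count as even. Our main result is a normal form. If $r$ given atoms meet all even cycles of a program and $1\le k\le r$, then the program can be rewritten as a planar 3-kernel program with at most $k$ disjoint even cycles and the same answer sets up to projection. The rewriting takes time polynomial in the size of the program and in $2^{r/k}$. For planar normal forms, this dependence on $r/k$ is optimal up to a constant factor in the exponent. For fixed $k$ and large $n$, a planar program with $n$ atoms and at most $k$ disjoint even cycles can have $n^{\Theta(k)}$ answer sets, and no more. Given the bound $k$ as a promise, deciding whether an answer set exists is polynomial for each fixed $k$ and W[P]-complete with $k$ as parameter, already for planar 3-kernel programs.
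\end{abstract}

\section{Introduction}

Whether a finite logic program has answer sets \citep{GL88}, and how many, depends on the cycles of its dependency graph. \citet{CP05} introduced the \emph{kernel} and \emph{3-kernel} normal forms to bring these cycles to the surface. Their aim was to identify the syntactic features that control the existence and number of answer sets, and to relate those features to algorithms. In the usual picture, an even cycle makes one binary choice and odd cycles discard unwanted choices; see for instance \citet{Cos06}.

Several results make this picture quantitative. A program with $r$ even cycles has at most $2^r$ answer sets, while a single odd cycle already makes consistency NP-complete \citep{LZ04}. The bound $2^r$ survives when $r$ is the size of a \emph{transversal}, a set of atoms meeting all even cycles \citep{Ara08,TBSF25}. Given a transversal, consistency can be decided in $2^r$ times polynomial time \citep{FS15}.

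The natural count of \emph{independent} choices, however, is the \emph{packing number}: the largest number of pairwise disjoint even cycles. It never exceeds the size of a transversal, and it can equal 1 while every transversal is large \citep{GKKW24}. The results above therefore do not tell us what it controls. For monotone Boolean networks, \citet{ARS17} bounded the number of fixed points by a function of the packing number. Whether such a bound holds in the presence of negation is a question raised in that line of work \citep{ARS17,Ric19}.

We show that, in a program with $n$ atoms, each cycle of a packing can be worth $\Omega(\log n)$ binary choices instead of one. We then derive the consequences for representation, counting and complexity. The contributions are:

\begin{enumerate}
\item a planar program with $O(N^3)$ atoms, exactly $N$ answer sets, and no two disjoint even cycles (Theorem~\ref{t:gen});

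\item a normal form that replaces a transversal of size $r$ by packing number at most $k$, for any $1\le k\le r$, at a cost polynomial in the size of the program and in $2^{r/k}$ (Theorem~\ref{t:nf});

\item the growth of the maximum number of answer sets for packing number at most $k$, with $k$ fixed: it is $n^{\Theta(k)}$ for planar programs, and lies between $n^{\Omega(k)}$ and $n^{k^{O(1)}}$ in general (Theorems~\ref{t:upper} and~\ref{t:lower});

\item the W[P]-completeness of consistency, parameterized by a promised bound on the packing number (Theorem~\ref{t:wp}).
\end{enumerate}

Cycles without negative edges count as even throughout, whereas \citet{LZ04} and \citet{FS15} allow them to be ignored. The constructions and hardness results hold under either convention. The upper bounds use ours. The two conventions agree on programs without positive cycles, and so on all kernel programs.

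The upper bounds are the easy half. They rest on the theorem of \citet{RRST96} on packing directed cycles, which \citet{ARS17} applied to monotone networks. The shape of our graphs is also known: a cylinder on which parity can be changed only along one boundary is the obstruction exhibited by \citet{GKKW24}. The main step here is to show that such a cylinder, of polynomial size, can sustain $N$ different answer sets.

\section{The packing number of a program}\label{s:packing}

A \emph{program} is a finite propositional normal program, and it is \emph{consistent} if it has an answer set. Every answer set $M$ is \emph{supported}: an atom belongs to $M$ if and only if it is the head of a rule whose body is true in $M$. If no body contains a positive literal, then the supported sets are exactly the answer sets.

The \emph{dependency graph} has the atoms as vertices. For each rule, it has a positive edge from the head to each atom occurring positively in the body, and a negative edge from the head to each negated atom. A program is \emph{planar} if this graph is. Cycles are directed and repeat no atom, and loops are cycles. A cycle is \emph{even} or \emph{odd} according to its number of negative edges.

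\begin{definition}
The \emph{packing number} $\nu(\Pi)$ is the largest number of even cycles of $\Pi$, no two of which share an atom.
\end{definition}

We recall the normal forms of \citet{CP05}. Both require that the well-founded model leave every atom undefined. A \emph{kernel} program has only negative literals in its bodies, and each atom occurs in some body. In a \emph{3-kernel} program each atom lies on a cycle of rules
\[
\lambda_1\ar\no\lambda_2,\Delta_1\qquad\dots\qquad\lambda_m\ar\no\lambda_1,\Delta_m,
\]
where each handle $\Delta_i$ is empty or is one literal on an atom outside the cycle. Every rule that belongs to no such cycle has a single literal as its body.

We shall construct programs of a simpler kind and then pad them.

\begin{definition}
A \emph{unit program} is a program in which every rule has the form $a\ar\no b$ and every atom is the head of some rule.
\end{definition}

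\begin{lemma}\label{l:pad}
By adding at most one rule per atom, a unit program can be turned into a program that is both kernel and 3-kernel. The answer sets do not change, and the dependency graph gains only negative loops.
\end{lemma}

\begin{proof}
For each atom $a$ on no cycle, choose a rule $a\ar\no b$ and add $a\ar\no a,\no b$. The new rule is subsumed by the old one, so the answer sets are unchanged. It forms a cycle of length one with handle $\no b$, where $b\neq a$. Now every atom lies on a cycle, and hence occurs in a body.

The Gelfond--Lifschitz operator maps the empty set to the set of all atoms, because every atom is a head. It maps the set of all atoms to the empty set, because there are no facts. So all atoms are undefined in the well-founded model.
\end{proof}

Padding preserves planarity and the packing number.

\subsection{Recovering an answer set from few literals}

Suppose that truth values are assigned to some atoms. \emph{Propagation}, in the sense of \citet{Fit85}, repeats the following steps for as long as possible. An unassigned atom becomes true if one of its rules has all body literals true. It becomes false if each of its rules has a false body literal. This takes polynomial time.

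For a set $M$ of atoms, let $G_M$ be the subgraph of the dependency graph formed by the positive edges whose ends have the same value in $M$ and the negative edges whose ends have different values. The value changes an even number of times along a cycle, so every cycle of $G_M$ is even.

\begin{lemma}\label{l:prop}
Let $M$ be an answer set, and let $B$ be a set of atoms meeting every cycle of $G_M$. Starting from the values that $M$ gives to $B$, propagation assigns every atom its value in $M$.
\end{lemma}

\begin{proof}
Since $M$ is supported, every assigned value agrees with $M$. Let $a$ be unassigned at the end.

If $a\in M$, take a rule for $a$ whose body is true in $M$. Some literal of that body is unassigned, for otherwise $a$ would have become true. If $a\notin M$, then some rule for $a$ has no literal assigned false. That rule has a literal which is false in $M$, and this literal must be unassigned.

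In both cases the literal gives an edge of $G_M$ from $a$ to an unassigned atom. If any atom were unassigned, following these edges would produce a cycle of $G_M$ avoiding $B$.
\end{proof}

\begin{fact}[\citealp{RRST96}]\label{f:ep}
There is a computable function $h$ such that every digraph with at most $k$ disjoint cycles has a set of at most $h(k)$ vertices meeting all its cycles.
\end{fact}

One can take $h(1)=3$ \citep{McC93}, and $h$ can be taken to be polynomial; see \citet[Corollary~14.5]{CILNS26}. For planar digraphs, $h(k)$ can be replaced by $c_0k$ for an absolute constant $c_0$. This follows by combining \citet{RS96} with \citet{GW98}.

\begin{theorem}\label{t:upper}
A program with $n$ atoms and packing number at most $k$ has at most $(2n+1)^{h(k)}$ answer sets. They can be listed in $(2n+1)^{h(k)}$ times polynomial time. For planar programs, $h(k)$ can be replaced by $c_0k$.
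\end{theorem}

\begin{proof}
Let $M$ be an answer set. All cycles of $G_M$ are even, so $G_M$ has at most $k$ disjoint cycles. By Fact~\ref{f:ep} and Lemma~\ref{l:prop}, $M$ is obtained by propagation from at most $h(k)$ literals. There are at most $(2n+1)^{h(k)}$ such sets of literals. We try them all and test each result for being an answer set. If the program is planar, then so is $G_M$.
\end{proof}

The set $B$ in this proof depends on $M$. The next section shows that the resulting dependence on $n$ cannot be removed.

\section{A generator with no two disjoint even cycles}\label{s:gen}

Fix $N\ge2$, and call the elements of $X=\{1,\dots,N\}$ \emph{states}. We want a program with one answer set for each state. An atom of such a program is described by the set of states in which it is true.

The program will be a bundle of wires running around a cylinder. Neighbouring wires may be combined by conjunction or disjunction, but only the top wire may be negated on its own. At one place on the cylinder, all wires are negated together. A cycle that avoids the top is then odd, and any two cycles that reach the top must meet.

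For the $N$ states to survive a full turn, every wire has to be complemented on the way, including the deepest. We treat this first as a rewriting problem.

\subsection{Words and moves}

A \emph{letter} is a subset of $X$, and a \emph{word} is a finite sequence of letters. We write words from the bottom (left) to the top (right).

\begin{definition}
A \emph{move} is one of the following operations on a word.
\begin{enumerate}
\item \emph{Copy:} replace a letter $S$ by two adjacent letters $S,S$.
\item \emph{Merge:} replace two adjacent letters $S,T$ by $S\cap T$ or by $S\cup T$.
\item \emph{Delete:} remove a letter.
\item \emph{Flip:} replace the top letter $S$ by $X\setminus S$.
\end{enumerate}
\end{definition}

Although wires cannot cross, a letter can be swept through a nested sequence of letters.

\begin{lemma}\label{l:sweep}
Let $C_1\subseteq\dots\subseteq C_j$ and $D_1\supseteq\dots\supseteq D_j$, where $j\ge1$. Each of the following replacements can be made anywhere in a word by at most $2j$ copies and merges:
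\begin{align*}
\textup{(a)}\quad (S,C_1,\dots,C_j)&\ \longrightarrow\ (S\cup C_1,\dots,S\cup C_j),\\
\textup{(b)}\quad (C_1,\dots,C_j,S)&\ \longrightarrow\ (C_1\cap S,\dots,C_j\cap S,S),\\
\textup{(c)}\quad (D_1,\dots,D_j,S)&\ \longrightarrow\ (D_1\cup S,\dots,D_j\cup S,S).
\end{align*}
\end{lemma}

\begin{proof}
For (a), merge $S$ with $C_1$. Copy the result and merge the upper copy with $C_2$, which gives $(S\cup C_1)\cup C_2=S\cup C_2$. Continue upwards in this way.

For (b), copy $S$ and merge the lower copy with $C_j$. Copy the result and merge the lower copy with $C_{j-1}$, which gives $C_{j-1}\cap(C_j\cap S)=C_{j-1}\cap S$. Continue downwards. Part (c) is the same with unions.
\end{proof}

Note for later use that in (c) each new letter is computed as the union of an old letter and the new letter immediately above it.

\subsection{Reversal and complementation}

Let $(P_1,\dots,P_m)$ be an ordered partition of $X$, with empty blocks allowed. Its \emph{chain} is the word of $m-1$ letters
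\[
\chain{P_1,\dots,P_m}=(P_1,\ P_1\cup P_2,\ \dots,\ P_1\cup\dots\cup P_{m-1}).
\]
Inside angle brackets we write $x$ for the block $\{x\}$. The first task is to reverse the order of the blocks.

\begin{example}
For $N=3$, the chain $\chain{1,2,3}$ is turned into $\chain{3,2,1}$ as follows.
\[
\begin{array}{ll}
(\{1\},\{1,2\}) & \\
(\{1\},\{3\}) & \text{flip}\\
(\{1,3\},\{3\}) & \text{copy the top letter, then sweep (a)}\\
(\{1,3\},\{1,2\}) & \text{flip}\\
(\{1,3\},\{1\}) & \text{copy the lower letter, then intersect}\\
(\{1,3\},\{2,3\}) & \text{flip}\\
(\{3\},\{2,3\}) & \text{sweep (b)}
\end{array}
\]
The bottom letter has been read and erased, although it was never on top.
\end{example}

In general, the finished part of the new chain serves as a channel. Each old letter travels up through it, and a mask sent down from the top then cleans the channel.

\begin{lemma}[Reversal]\label{l:rev}
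For every word $V$, the word $V\chain{P_1,\dots,P_m}$ can be turned into $V\chain{P_m,\dots,P_1}$ by $O(m^2)$ moves that do not touch $V$. Each letter of $\chain{P_m,\dots,P_1}$ occurs as the result of some flip along the way.
\end{lemma}

\begin{proof}
For $m=1$ there is nothing to do, so let $m\ge2$. Let $L_i$ be the union of the first $i$ blocks and $U_i$ the union of the last $i$ blocks. We omit $V$ from the notation. For $1\le j\le m-1$, put
\[
R_j=(L_1,\dots,L_{j-1},\ U_1,\dots,U_{m-j}).
\]
One flip turns the given chain into $R_{m-1}$, and $R_1$ is the desired chain. So it suffices to turn $R_j$ into $R_{j-1}$, for $j\ge2$, in $O(m)$ moves.

Write $L=L_{j-1}$ and $U=U_{m-j}$, so that $X$ is the disjoint union of $L$, $P_j$ and $U$. Copy the top letter $U$. Then sweep $L$ through $U_1,\dots,U_{m-j}$ by Lemma~\ref{l:sweep}(a), leaving the extra copy alone. This gives
\[
(L_1,\dots,L_{j-2},\ L\cup U_1,\dots,L\cup U_{m-j},\ U).
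\]
Next transform the top two letters:
\[
(L\cup U,\ U)\ \to\ (L\cup U,\ L\cup P_j)\ \to\ (L\cup U,\ L)\ \to\ (L\cup U,\ U\cup P_j).
\]
The first and third steps are flips. The second copies the lower letter and intersects the upper copy with the top letter.

The top letter is now $U_{m-j+1}$. Sweep it down through $L\cup U_1,\dots,L\cup U_{m-j}$ by Lemma~\ref{l:sweep}(b). Since $(L\cup U_i)\cap U_{m-j+1}=U_i$, the result is $R_{j-1}$.

The letter $U_1$ was produced by the first flip. Each later $U_i$ was produced by the last flip of a step.
\end{proof}

Reversal produces the complements of the original letters, but in the opposite vertical order. To complement every letter in its own position, we transfer the states one at a time to a decreasing sequence at the bottom of the word. Put $B_j=\{1,\dots,j\}$, with $B_0=\emptyset$.

\begin{lemma}[Complementation]\label{l:comp}
The word $(B_1,\dots,B_{N-1})$ can be turned into the word
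$(X\setminus B_1,\dots,X\setminus B_{N-1})$ by $O(N^3)$ moves.
\end{lemma}

\begin{proof}
For $0\le j\le N$, let
\[
E_j=(\{1,\dots,j\},\ \{2,\dots,j\},\ \dots,\ \{j\}),
\qquad
W_j=E_j\,\chain{j+1,\dots,N,B_j}.
\]
Here $E_0$ is the empty word, and so is the chain in $W_N$.

Start by copying the top letter twice, flipping the top copy, and merging the top two letters by union. This appends the letter $X$ and yields $W_0$.

For $0\le j<N$, the following \emph{round} turns $W_j$ into $W_{j+1}$.
\begin{enumerate}
\item The first letter of the chain in $W_j$ is $\{j+1\}$. Make two extra copies of it. If $j\ge1$, sweep the lowest copy down through $E_j$ by Lemma~\ref{l:sweep}(c). The word is now
\[
E_{j+1}\ (\{j+1\})\ \chain{j+1,\dots,N,B_j}.
\]
\item Reverse the chain by Lemma~\ref{l:rev}, obtaining $\chain{B_j,N,\dots,j+1}$.
\item Sweep the spare letter $\{j+1\}$ up through this chain by Lemma~\ref{l:sweep}(a). The top letter becomes $X$; delete it. The word is now
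\[
E_{j+1}\ \chain{B_{j+1},N,\dots,j+2}.
\]
\item Reverse the chain again. This gives $W_{j+1}$.
\end{enumerate}
Each round takes $O(N^2)$ moves. After $N$ rounds the word is $E_N$. Deleting its bottom letter $X$ gives the required word.
\end{proof}

\subsection{From moves to rules}

\begin{definition}
The \emph{generator} $\Gen_N$ is built along the moves of Lemma~\ref{l:comp}. At every moment, each letter of the current word \emph{carries} an atom. The initial letters carry atoms $q_1,\dots,q_{N-1}$.
\begin{enumerate}
\item After a copy, both letters carry the old atom. Copies and deletions add no rule.
\item A flip of a letter carrying $a$ yields a letter carrying a new \emph{flip atom} $u$, with the rule $u\ar\no a$.
\item A merge of letters carrying $a$ and $b$ yields a letter carrying a new atom $u$. Using further new atoms $w,w'$, the rules are
\[
\begin{array}{lllll}
\text{for }\cap: & w\ar\no a. & w\ar\no b. & u\ar\no w. & \\
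\text{for }\cup: & w\ar\no a. & w'\ar\no b. & u\ar\no w. & u\ar\no w'.
\end{array}
\]
\item If the final letters carry $e_1,\dots,e_{N-1}$, we add the \emph{closing rules} $q_i\ar\no e_i$.
\end{enumerate}
\end{definition}

In a supported set, the rules of a merge make $u$ the conjunction, respectively the disjunction, of $a$ and $b$.

\begin{theorem}\label{t:gen}
For $N\ge2$, $\Gen_N$ is a unit program with $O(N^3)$ atoms and rules, constructible in time polynomial in $N$, with the following properties.
\begin{enumerate}
\item It has exactly $N$ answer sets, and any two of them differ on a flip atom.
\item It has a planar drawing with all flip atoms on the outer face.
\item Any two of its even cycles share an atom.
\end{enumerate}
\end{theorem}

\begin{proof}
The form and size of the program are immediate from the definition.

\emph{(1)} Without the closing rules the program is acyclic. Hence the values of $q_1,\dots,q_{N-1}$ determine all other values in a supported set.

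For $x\in X$, make $q_i$ true exactly when $x\in B_i$, and let $M_x$ be the resulting set of atoms. By induction on the moves, the atom carried by a letter $S$ belongs to $M_x$ if and only if $x\in S$. In particular $e_i\in M_x$ if and only if $x\notin B_i$. So $q_i$ and $e_i$ have opposite values, as the closing rules require, and $M_x$ is an answer set.

Conversely, let $M$ be any answer set. The final letters come from sweep (c) of the last round. By the remark after Lemma~\ref{l:sweep}, for $i<N-1$ the atom $e_i$ is the disjunction of $e_{i+1}$ and another atom. Thus $e_{i+1}\in M$ implies $e_i\in M$. By the closing rules, $q_i\in M$ implies $q_{i+1}\in M$. So there is $x\in X$ such that $q_i\in M$ exactly when $i\ge x$. These are the values in $M_x$, whence $M=M_x$.

During the first reversal, flips produce the letters $\{N\},\{N-1,N\},\dots,\{2,\dots,N\}$. These distinguish any two states.

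\emph{(2)} Draw the letters as wires in an annulus, with time as the angle and the top letter outermost. Copies split a wire, merges join adjacent wires, and the closing rules join the $i$-th final wire to the $i$-th initial wire. No wires cross, and the rules of a merge can be drawn without crossings where the wires join.

The wires carrying a given atom form a tree. Contracting each such tree gives a planar drawing of the dependency graph. Flip atoms are created on the outermost wire, so they lie on the outer face.

\emph{(3)} Traverse cycles against the direction of their edges, that is, forwards in time. Every cycle uses a closing rule, so it splits into \emph{laps}. A lap starts at some $q_i$ and ends with the closing edge into some $q_{i'}$; we do not count $q_{i'}$ as a new atom of that lap.

At each moment a lap occupies a letter carrying one of its atoms. Indeed, when the lap passes from an atom $a$ to the atom created by a merge or flip, that move consumes a letter carrying $a$. This letter descends by copies from the letter at which $a$ was created. The same holds for the final letter used by the closing edge.

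Two laps without a common atom occupy different letters at every moment. No move exchanges the order of two letters. Hence the lap that starts lower stays strictly lower, and ends lower.

Consider the laps of a single cycle. The map from their starting positions to their ending positions is both increasing and a cyclic permutation. So the cycle has exactly one lap. This lap has two edges for each merge it passes through, one for each flip, and one closing edge. All edges are negative, so a cycle that passes through no flip is odd.

Now take two disjoint cycles. One of them is strictly below the other at every moment. It never occupies the top letter, so it passes through no flip and is odd.
\end{proof}

\section{The proof of normality}\label{s:normal}

Generators can make all the choices of a program, leaving the remaining work to an acyclic part.

\begin{lemma}\label{l:guess}
Let $k\ge1$ and $N\ge2$, and let $H$ be a finite set of atoms. Let $\varphi$ be a partial function from $\{1,\dots,N\}^k$ to subsets of $H$. Suppose that $\varphi$ is given by a Boolean circuit $C$ that reads $k$ numbers in binary and also reports whether $\varphi$ is defined.

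In time polynomial in $k$, $N$, $|H|$ and the size of $C$, one can construct a planar 3-kernel program $\Pi'$ with $\nu(\Pi')\le k$ and the following property. The answer sets of $\Pi'$ correspond bijectively to the tuples $x$ in the domain of $\varphi$, and the answer set corresponding to $x$ meets $H$ in $\varphi(x)$.
\end{lemma}

\begin{proof}
Take $k$ disjoint copies of $\Gen_N$, on atoms outside $H$. Their joint answer sets correspond to the tuples $x\in\{1,\dots,N\}^k$.

By Theorem~\ref{t:gen}(1), a circuit of polynomial size recovers $x$ from the flip atoms by table lookup. Compose it with $C$ to obtain a circuit with the following outputs:
\begin{itemize}
\item an output $f$, true exactly when $\varphi(x)$ is undefined;
\item for each $a\in H$, an output $o_a$, true exactly when $a\notin\varphi(x)$, whenever $\varphi(x)$ is defined.
\end{itemize}
Write this circuit with NAND gates, computing any constants from an input.

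Place the generators side by side below a horizontal line. By Theorem~\ref{t:gen}(2), all flip atoms can be joined to that line by noncrossing curves. Draw the circuit above the line with all wires running upwards. Replace each crossing by the standard planar crossover made of NAND gates \citep{Gol77}. The circuit stays acyclic and of polynomial size, and the whole drawing is planar.

Represent each gate $g=\mathrm{NAND}(u,v)$ by a new atom with rules $g\ar\no u$ and $g\ar\no v$. Add the rule $a\ar\no o_a$ for each $a\in H$. Finally, for a new atom $c$, add
\[
c\ar\no c.\qquad c\ar\no f.
\]
The result is a planar unit program.

Every joint answer set of the generators extends in exactly one way to the gates and to $H$. The last two rules can be satisfied in a supported way if and only if $f$ is false, and then $c$ is true. This gives the required bijection.

Apart from the odd loop at $c$, every cycle lies inside one generator. By Theorem~\ref{t:gen}(3), the packing number is at most $k$. It remains to apply Lemma~\ref{l:pad}.
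\end{proof}

We can now state the normal form theorem.

\begin{theorem}\label{t:nf}
Let $\Pi$ be a program with set of atoms $H$. Let $B\subseteq H$ be a given set of $r$ atoms meeting all even cycles, and let $1\le k\le r$. In time polynomial in the size of $\Pi$ and in $2^{r/k}$, one can construct a planar 3-kernel program $\Pi'$ such that:
\begin{enumerate}
\item $\nu(\Pi')\le k$;
\item $M'\mapsto M'\cap H$ is a bijection from the answer sets of $\Pi'$ onto those of $\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=2^{\lceil r/k\rceil}$. A tuple $x\in\{1,\dots,N\}^k$ encodes a string of $k\lceil r/k\rceil\ge r$ bits. Leave $\varphi(x)$ undefined unless all bits after the first $r$ are zero.

If they are, read the first $r$ bits as truth values for $B$ and run propagation in $\Pi$. If this assigns every atom and the result is an answer set $M$, put $\varphi(x)=M$. Otherwise leave $\varphi(x)$ undefined.

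The function $\varphi$ is computable in polynomial time, so a circuit for it can be built in polynomial time. It is injective, because $\varphi(x)$ determines the values of $B$ and hence $x$. For every answer set $M$, the set $B$ meets all cycles of $G_M$, since these are even. By Lemma~\ref{l:prop}, $M$ is in the range of $\varphi$. Now apply Lemma~\ref{l:guess}.
\end{proof}

The dependence on $r/k$ is necessary. The program consisting of $r$ disjoint pairs of rules $a_i\ar\no b_i$ and $b_i\ar\no a_i$ has $2^r$ answer sets and a transversal of size $r$. By Theorem~\ref{t:upper}, a planar program with $n$ atoms, packing number at most $k$ and as many answer sets satisfies
\[
2n+1\ \ge\ 2^{r/(c_0k)}.
\]
Without planarity, the same holds with $h(k)$ in place of $c_0k$.

Taking $B=H$ in Theorem~\ref{t:nf} gives a polynomial normal form for all programs.

\begin{corollary}
Every program with $n\ge2$ atoms can be translated in polynomial time into a planar 3-kernel program with packing number at most $\lceil n/\log_2 n\rceil$, preserving answer sets bijectively up to projection.
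\end{corollary}

\citet{CP05} proved that every antichain of sets is, up to projection, the collection of answer sets of a kernel program. Their construction uses a separate even cycle for each atom. Packing number one suffices, at polynomial cost.

\begin{corollary}
Every family $\mathcal A$ of subsets of a finite set $H$ is, up to projection on $H$, the collection of answer sets of a planar 3-kernel program with no two disjoint even cycles and of size polynomial in $|\mathcal A|+|H|$. Any program with no two disjoint even cycles that represents $\mathcal A$ in this way has at least $(|\mathcal A|^{1/3}-1)/2$ atoms.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{l:guess} with $k=1$ and $N=\max(2,|\mathcal A|)$, where $\varphi$ is a table listing $\mathcal A$. The lower bound is Theorem~\ref{t:upper} with $h(1)=3$.
\end{proof}

\section{Number of answer sets and consistency}\label{s:complexity}

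\begin{theorem}\label{t:lower}
For all $k\ge1$ and $N\ge2$, there is a planar 3-kernel program with $O(kN^3)$ atoms, packing number at most $k$, and exactly $N^k$ answer sets.
\end{theorem}

\begin{proof}
Take $k$ disjoint copies of $\Gen_N$ and apply Lemma~\ref{l:pad}.
\end{proof}

Thus, for fixed $k$, programs with at most $n$ atoms can have $\Omega(n^{k/3})$ answer sets. By Theorem~\ref{t:upper}, the maximum is $n^{\Theta(k)}$ for planar programs and at most $n^{k^{O(1)}}$ in general. With no two disjoint even cycles, it lies between $\Omega(n^{1/3})$ and $O(n^3)$.

We turn to the decision problem. An instance of \textsc{Packing Consistency} is a program $\Pi$ together with a parameter $k$, under the promise that $\nu(\Pi)\le k$. The question is whether $\Pi$ has an answer set.

We use two standard facts about the class $\WP$. First, \textsc{Weighted Circuit Satisfiability} is $\WP$-complete \citep{ADF95}. It asks whether a Boolean circuit has a satisfying assignment with exactly $k$ true inputs. Second, $\WP$ consists of the problems solvable on instances of size $s$ in time $g(k)s^{O(1)}$ with at most $g(k)\log s$ nondeterministic bits, for some computable $g$ \citep{CFG05}.

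\begin{theorem}\label{t:wp}
\textsc{Packing Consistency} is solvable in polynomial time for each fixed $k$, and is $\WP$-complete with $k$ as parameter. Hardness holds for planar 3-kernel programs.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{t:upper}.

For membership in $\WP$, guess at most $h(k)$ literals, run propagation, and accept if the result is an answer set. This uses $O(h(k)\log n)$ nondeterministic bits. The algorithm never accepts an inconsistent program. Under the promise, it accepts every consistent one, by the proof of Theorem~\ref{t:upper}.

For hardness, take a circuit with $N\ge2$ inputs and a parameter $k\ge1$. Let $H=\emptyset$. Let $\varphi(x_1,\dots,x_k)$ be defined exactly when the $x_i$ are distinct and the circuit is satisfied by making precisely these inputs true. Lemma~\ref{l:guess} produces in polynomial time a planar 3-kernel program with packing number at most $k$. It is consistent if and only if the circuit has a satisfying assignment of weight $k$.
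\end{proof}

Hence, unless $\mathrm{FPT}=\WP$, no algorithm decides consistency in time $g(k)s^{O(1)}$ for a computable $g$, even on planar 3-kernel programs.

\section{Discussion}

Transversals and packings of even cycles measure different resources. An atom of a transversal accounts for at most one binary choice. A cycle of a packing can account for logarithmically many, and Theorem~\ref{t:nf} converts the first resource into the second. For planar programs, the rate of conversion is optimal up to a constant factor.

The additional answer sets depend on odd cycles. If a program has at most $k$ disjoint even cycles and at most $j$ disjoint odd cycles, then Fact~\ref{f:ep} and Lemma~\ref{l:prop} bound its number of answer sets by $2^{h(k+j)}$, whatever its size. So a large generator must contain many disjoint odd cycles. In it they store a choice, rather than merely rejecting choices made elsewhere.

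Strict disjointness matters too. \citet[Theorem~1.1]{GKKW24} give a fixed-parameter algorithm that finds either $k$ even cycles using each vertex at most four times, or a transversal whose size is bounded in terms of $k$. With Lemma~\ref{l:prop}, this makes consistency of kernel programs fixed-parameter tractable in that relaxed packing number. Theorem~\ref{t:wp} shows that this does not extend to disjoint cycles unless $\mathrm{FPT}=\WP$.

Before padding, all our programs are unit programs, so the results have two other readings. The complements of the answer sets of a unit program are the kernels of its dependency graph, in the graph-theoretic sense. Kernel existence in planar digraphs, with loops allowed, is therefore $\WP$-hard in a promised bound on the number of disjoint even cycles. A unit program is also a Boolean network of NAND gates, whose fixed points are its answer sets. Theorem~\ref{t:gen} thus answers the question recalled in the Introduction negatively: such a network on $n$ vertices can have $\Omega(n^{1/3})$ fixed points without two disjoint cycles of positive sign.

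Two questions remain open. For nonplanar programs, we do not know whether the exponent $h(k)$ in Theorem~\ref{t:upper} can be replaced by $O(k)$, at the price of a factor depending only on $k$. We also do not know whether that theorem extends to programs with positive recursion when cycles without negation are left out of the packing number.

\end{document}
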